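\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\tp}{\intercal}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\iprod}[2]{\langle #1 , #2 \rangle}

\title{A short proof of recovery for multiplex networks with shared structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The layers of a multiplex network can often be described by one low-rank matrix common to all of them and a second low-rank matrix individual to each. MacDonald, Levina and Zhu proved that, with Gaussian edge weights, alternating soft thresholding recovers both parts at their oracle rates. We give a short and elementary proof of their theorem. It rests on a one-line identity, which shows that the error of a low-rank estimate is of second order on the kernel of the matrix being estimated. This identity controls both the initializer and the accumulation of errors over layers, so that no eigenvector perturbation theorem, subgradient calculation or orthogonalization is needed. The proof gives numerical constants and removes all restrictions on the individual latent dimension. It also shows that the final error bounds hold from every starting value.
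\end{abstract}

\section{Introduction}

Many data sets record several networks on the same nodes, for example trade in different goods among a fixed set of countries. In a latent space model for such a multiplex network, it is natural to let some latent coordinates be common to all layers and others be specific to one. The common part is then observed $m$ times, where $m$ is the number of layers, and one hopes to estimate it $\sqrt m$ times more accurately than the individual parts. The obstacle is that the individual parts must be estimated and subtracted first. Their estimates are biased and dependent, so it is not clear that their errors average out.

\cite{mlz} introduced the MultiNeSS model for this setting, and their main theorem shows that a convex estimator does gain the factor $\sqrt m$. The proof goes through fourteen lemmas. It treats each thresholding step by the subgradient argument of \cite{klt}, and applies the subspace perturbation bounds of \cite{cz} to the initializer, the individual estimates and the common estimate. To sum the individual errors, it orthogonalizes the individual eigenvectors by Gram--Schmidt and bounds a triple sum in four cases. That step leads to an assumption which is exponential in the individual latent dimension.

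\cite{kagan} extend the model to grouped layers, and theirs is the closest later analysis. They also use the subgradient argument, and their Lemma B.3 bounds the operator norm of an average of soft thresholding errors, which is the role of \eqref{average} below. However, their guarantees concern the estimator obtained after one iteration from an accurate initializer. \cite{tian} obtain oracle rates, up to logarithmic factors, for general edge distributions. They use a different estimator, based on a spectral search for the shared space followed by likelihood refinement. For the theorem of \cite{mlz} itself, the original proof is the only one we know of.

We keep the outer plan of that proof: restrict to an event on which the noise is small, bound the initializer, and show that an update preserves accuracy because the sum of the individual errors is small in operator norm. What we replace is the argument inside these steps. Suppose $\hat X=X+\Delta$ estimates a symmetric matrix $X$, and $Q$ projects onto the kernel of $X$. Since $Q\hat X=Q\Delta$, the pseudoinverse $\hat X^\dagger$ satisfies
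\begin{equation}\label{identity}
Q\Delta Q=Q\Delta\,\hat X^\dagger\,\Delta Q .
\end{equation}
If $\hat X$ is close to $X$ and has no larger rank, the right side is of second order in $\Delta$. The quadratic form $x^\tp\Delta x$ can then be large only if $x$ has a large projection on $\col(X)$. A unit vector cannot have a large projection on many nearly orthogonal subspaces, and so the Cauchy--Schwarz inequality yields the factor $\sqrt m$. The same identity, inserted into the usual basic inequality for least squares, bounds the initializer.

These ingredients have precedents. The second-order behavior in \eqref{identity} is a known property of the manifold of fixed-rank matrices; see \citet[Lemma 4.1]{wei} for a Frobenius norm version. The norm of the average individual projection, which we use to measure separation, is the basis of the misalignment condition of \cite{shi}, also used by \cite{yang}. The analysis of thresholding by Weyl's inequality is standard. Our contribution is to show that together they prove the whole theorem.

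\section{A model for multiplex networks with shared structure}

In the Gaussian MultiNeSS model, we observe symmetric $n\times n$ matrices
\begin{equation*}
A_k=F+G_k+E_k\quad(k=1,\ldots,m).
\end{equation*}
The common part $F$ and the individual parts $G_k$ are fixed symmetric matrices, possibly indefinite, of ranks $d_1\ge1$ and $d_2\ge1$ respectively. The errors $E_{k,ij}$, $i\le j$, are independent $\mathcal N(0,\sigma^2)$ variables. To cover the usual conventions, we allow the diagonal errors to have any variance in $[0,2\sigma^2]$. As in the analysis of \cite{mlz}, the mean of $A_k$ is exactly $F+G_k$.

\section{Fitting the MultiNeSS model}

For a symmetric matrix $M$, the soft thresholded matrix $S_s(M)$ is obtained by replacing each eigenvalue $\gamma$ with $\operatorname{sign}(\gamma)(|\gamma|-s)_+$. Given positive tuning parameters $\lambda$ and $\alpha_k$, define for symmetric $Y$
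\begin{equation*}
T_k(Y)=S_{\lambda\alpha_k}(A_k-Y),\qquad
T(Y)=S_{\lambda/m}\Big[\frac1m\sum_{k=1}^m\{A_k-T_k(Y)\}\Big].
\end{equation*}
The proximal gradient algorithm of \cite{mlz} starts from a symmetric $\hat F^{(0)}$ and sets
\begin{equation}\label{updates}
\hat G_k^{(t)}=T_k(\hat F^{(t)}),\qquad \hat F^{(t+1)}=T(\hat F^{(t)})\qquad(t\ge0).
\end{equation}
Their estimators $\hat F$ and $\hat G_k$ are defined as the limits of these sequences. For completeness, Appendix~\ref{app_pgd} checks that the limits always exist.

\section{Theoretical guarantees}

\subsection{Notation}

We write $\norm{\cdot}_2$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the operator, Frobenius and nuclear norms, and $\iprod{\cdot}{\cdot}$ for the trace inner product. For symmetric $M$, the truncation $[M]_d$ keeps the $d$ eigenvalues of largest absolute value and sets the others to zero. The columns of $\bar V$ and $\bar U_k$ are orthonormal bases of $\col(F)$ and $\col(G_k)$. Limits are taken as $n\to\infty$, with $\sigma$ fixed and $m$, $d_1$, $d_2$ depending on $n$.

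\subsection{Main results}

The first assumption concerns the dimensions, and the second the strength and separation of the signals.

\begin{assumption}\label{a_order}
For a constant $\tau\in(1/2,1]$, we have $m^2n^{1-2\tau}=o(1)$ and $d_1m^{-1}=o(1)$.
\end{assumption}

\begin{assumption}\label{a_eig}
For positive constants $b_1$, $B_1$ and $B_2$, all nonzero eigenvalues of $F,G_1,\ldots,G_m$ have absolute value in $[b_1n^\tau,B_1n^\tau]$, and
\begin{align}
\theta&:=\max_k\norm{\bar V^\tp\bar U_k}_2=o(d_1^{-1/2}m^{1/2}n^{1/2-\tau}),\label{theta}\\
\rho&:=\max_{j\ne k}\norm{\bar U_j^\tp\bar U_k}_2\le B_2\sigma n^{1/2-\tau}.\label{rho}
\end{align}
\end{assumption}

Each of these conditions follows directly from the hypotheses of \citet[Theorem 1]{mlz}. That theorem also requires $d_22^{d_2}m^2n^{1-2\tau}=o(1)$, $d_2m^{-1}=o(1)$, and a version of \eqref{rho} for sums of individual subspaces, none of which we need. We prove the following form of the theorem in Appendix~\ref{app_thm}.

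\begin{theorem}\label{main}
Suppose Assumptions~\ref{a_order} and~\ref{a_eig} hold. Take $\lambda=3c_\lambda\sigma\sqrt{nm}$ and $\alpha_k=(c_\lambda\sqrt m)^{-1}$, where $c_\lambda=5$, or more generally $5\le c_\lambda=o(\sqrt m)$. Then the following statements hold on an event of probability at least $1-2(m+1)e^{-n/16}$. The initializer $\hat F^{(0)}=[m^{-1}\sum_kA_k]_{d_1}$ satisfies
\begin{equation}\label{init}
\norm{\hat F^{(0)}-F}_F=o(n^{1/2}).
\end{equation}
For $n$ sufficiently large and all $k=1,\ldots,m$,
\begin{equation}\label{bounds}
\begin{aligned}
n^{-1}\norm{\hat F-F}_F&\le6\sqrt2\,c_\lambda\,\sigma d_1^{1/2}(nm)^{-1/2},\\
n^{-1}\norm{\hat G_k-G_k}_F&\le6\sqrt2\,\sigma d_2^{1/2}n^{-1/2},
\end{aligned}
\end{equation}
and each of $\hat F,\hat G_1,\ldots,\hat G_m$ is positive semi-definite whenever the matrix it estimates is.
\end{theorem}

Both the $o(n^{1/2})$ bound and the required size of $n$ are nonrandom.

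\begin{remark}
For $n\ge3$, the probability above is greater than $1-(m+1)ne^{-n/16}$. The choice $c_\lambda=5$ therefore gives every assertion of \citet[Theorem 1]{mlz}, with their constants equal to $C_0=1/16$, $C_1=30\sqrt2$ and $C_2=6\sqrt2$. Their Theorem 2, which assumes $d_1d_2m^{-1}=o(1)$ and loses a factor $\sqrt{d_2}$ in the bound for $F$, is the case $c_\lambda=5\sqrt{d_2}$.
\end{remark}

\begin{remark}
The Gaussian distribution is used only to bound the probability of the event \eqref{event} below. The conclusions hold for any symmetric errors satisfying those norm bounds.
\end{remark}

The initializer requires knowledge of $d_1$. \citet[Remark 1]{mlz} suggest that, by convexity, the starting value should not matter. The next result, proved in Appendix~\ref{app_prop}, confirms this for the error bounds, and shows that the conditions on $F$ are needed only for \eqref{init}.

\begin{proposition}\label{anystart}
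Suppose that $m^2n^{1-2\tau}=o(1)$, that \eqref{rho} holds, and that the nonzero eigenvalues of each $G_k$ are at least $b_1n^\tau$ in absolute value. Let $F$ be any symmetric matrix of rank $d_1$, and choose the tuning parameters as in Theorem~\ref{main}. Then, on the same event and for $n$ sufficiently large, \eqref{bounds} and the assertion about positive semi-definiteness hold for every symmetric starting value.
\end{proposition}

\section{Discussion}

The proof explains why pooling works in the MultiNeSS model. The bound \eqref{average} on the average individual error uses only two properties of the individual estimates: they are accurate in operator norm, and they do not overestimate the rank. The gain of $\sqrt m$ then follows from the geometry of the individual subspaces, however the estimates are biased or dependent. In particular, the bound applies equally to other low-rank estimators with these two properties.

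Two limitations of the original theorem remain. The result is asymptotic in $m$; with our constants, which we have not optimized, the argument needs $m>144c_\lambda^2$. It is also specific to the identity link. For a logistic link the updates are no longer thresholded versions of a signal plus additive noise of the form used here, and a further argument would be needed.

\appendix

\section{Convergence of proximal gradient descent}\label{app_pgd}

A map $R$ on a Euclidean space is firmly nonexpansive if $\norm{Rx-Ry}^2\le\iprod{Rx-Ry}{x-y}$ for all $x,y$. We use two textbook facts \citep[Chapters 4, 5 and 12]{bc}. First, the proximal map of a finite convex function is firmly nonexpansive. Second, if a composition of two firmly nonexpansive maps has a fixed point, then its fixed points form a convex set, and its iterates converge to one of them from any starting point.

The map $S_s$ is the proximal map of $s\norm{\cdot}_*$ \citep[Theorem 2.1]{ccs}, so it is firmly nonexpansive on the symmetric matrices. Directly from the definition, so are the maps $Y\mapsto A_k-T_k(Y)$ and their average. Thus $T$ is a composition of two such maps. The function
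\begin{equation*}
\frac12\sum_k\norm{A_k-Y-Z_k}_F^2+\lambda\norm{Y}_*+\sum_k\lambda\alpha_k\norm{Z_k}_*
\end{equation*}
of symmetric $Y,Z_1,\ldots,Z_m$ is continuous and coercive, so it has a minimizer. Optimality in each block gives $Z_k=T_k(Y)$ and $Y=T(Y)$. Hence the fixed points of $T$ form a nonempty convex set, and the sequences \eqref{updates} converge, with
\begin{equation}\label{fixed}
\hat F=T(\hat F),\qquad\hat G_k=T_k(\hat F).
\end{equation}

\section{Technical proofs}

\subsection{Proof of Theorem~\ref{main}}\label{app_thm}

Denote the two thresholds and the signal level by
\begin{equation*}
s_G=\lambda\alpha_k=3\sigma\sqrt n,\qquad s_F=\lambda/m=c_\lambda s_G/\sqrt m,\qquad\mu=b_1n^\tau,
\end{equation*}
and let $\omega=(m^{-1}+\rho)^{1/2}$. From $mn^{1/2-\tau}\to0$, \eqref{rho} and $c_\lambda=o(\sqrt m)$, we have
\begin{equation}\label{limits}
\sqrt m\,\omega\to1,\qquad\sqrt m\,s_G/\mu\to0,\qquad s_F/s_G\to0.
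\end{equation}
With $\bar E=m^{-1}\sum_kE_k$, define the event
\begin{equation}\label{event}
\mathcal E=\Big\{\max_k\norm{E_k}_2\le\tfrac56s_G,\quad\sqrt m\,\norm{\bar E}_2\le\tfrac56s_G\Big\},
\end{equation}
and let $\mathcal B$ be the closed ball of symmetric matrices $Y$ with $\norm{Y-F}_2\le s_G/6$.

\begin{proof}[Proof of Theorem~\ref{main}]
The theorem follows from three of the lemmas below. By Lemma~\ref{l_noise}, $\mathcal E$ has the stated probability. On $\mathcal E$, Lemma~\ref{l_init} gives \eqref{init}, so $\hat F^{(0)}\in\mathcal B$ for large $n$. By Lemma~\ref{l_step}, $T$ maps $\mathcal B$ into itself, so the limit $\hat F$ lies in $\mathcal B$. In view of \eqref{fixed}, Lemma~\ref{l_step} with $Y=\hat F$ gives the remaining assertions.
\end{proof}

We begin with the only probabilistic step, which is standard.

\begin{lemma}\label{l_noise}
$\mathbb P(\mathcal E)\ge1-2(m+1)e^{-n/16}$.
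\end{lemma}

\begin{proof}
For a symmetric matrix with independent centered Gaussian entries, of variance 1 above the diagonal and 2 on it, the largest eigenvalue has mean at most $2\sqrt n$ \citep[Theorem II.11]{ds}. Each of the $2(m+1)$ matrices $\pm E_k/\sigma$, $\pm\sqrt m\bar E/\sigma$ has this law after adding an independent centered Gaussian diagonal, so by Jensen's inequality it obeys the same bound. Its largest eigenvalue is a $\sqrt2$-Lipschitz function of independent standard normals, and such a function exceeds its mean by $u$ with probability at most $e^{-u^2/4}$ \citep[Theorem 5.6]{blm}. Take $u=\sqrt n/2$ and a union bound.
\end{proof}

The next three lemmas are linear algebra. We use Weyl's inequality: adding a symmetric matrix $N$ to a symmetric matrix moves each ordered eigenvalue, and each ordered singular value, by at most $\norm N_2$.

\begin{lemma}\label{l_soft}
Let $X$ and $N$ be symmetric with $\norm N_2\le s$, and let $\hat X=S_s(X+N)$. Then
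\begin{equation*}
\norm{\hat X-X}_2\le2s,\qquad\rank\hat X\le\rank X,\qquad\norm{\hat X-X}_F\le2s\sqrt{2\rank X},
\end{equation*}
and $\hat X$ is positive semi-definite if $X$ is.
\end{lemma}

\begin{proof}
Thresholding moves $X+N$ by at most $s$ in operator norm, which gives the first bound. By Weyl's inequality, the $i$th largest eigenvalue of $X+N$ can be above $s$ only if that of $X$ is positive, and below $-s$ only if that of $X$ is negative. So $\hat X$ has no more positive and no more negative eigenvalues than $X$. The Frobenius bound follows from $\rank(\hat X-X)\le2\rank X$.
\end{proof}

\begin{lemma}\label{l_key}
Let $X$ and $\hat X=X+\Delta$ be symmetric, with $\rank\hat X\le\rank X$. Suppose the nonzero eigenvalues of $X$ are at least $\mu$ in absolute value, and $\norm\Delta_2\le\mu/2$. Let $P$ be the orthogonal projection onto $\col(X)$, and $Q=I-P$. Then
\begin{equation}\label{split}
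\Delta=P\Delta+Q\Delta P+Q\Delta\hat X^\dagger\Delta Q,\qquad\norm{\hat X^\dagger}_2\le2/\mu.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Delta=P\Delta+Q\Delta P+Q\Delta Q$. Since $QX=XQ=0$,
\begin{equation*}
Q\Delta Q=Q\hat XQ=Q\hat X\hat X^\dagger\hat XQ=Q\Delta\hat X^\dagger\Delta Q.
\end{equation*}
By Weyl's inequality, the first $\rank X$ singular values of $\hat X$ are at least $\mu/2$, and by the rank condition the rest are zero.
\end{proof}

\begin{lemma}\label{l_proj}
Let $P_k=\bar U_k\bar U_k^\tp$. For every unit vector $x$,
\begin{equation*}
\frac1m\sum_k\norm{P_kx}_2\le\Big(\frac1m\sum_k\norm{P_kx}_2^2\Big)^{1/2}\le\omega.
\end{equation*}
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz. Let $W=[\bar U_1\ \cdots\ \bar U_m]$. For a vector $z$ with blocks $z_1,\ldots,z_m$,
\begin{equation*}
\norm{Wz}_2^2\le\sum_k\norm{z_k}_2^2+\rho\Big(\sum_k\norm{z_k}_2\Big)^2\le(1+m\rho)\norm z_2^2.
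\end{equation*}
Hence $\sum_k\norm{P_kx}_2^2=\norm{W^\tp x}_2^2\le1+m\rho=m\omega^2$.
\end{proof}

We now apply \eqref{split} twice, first to the initializer.

\begin{lemma}\label{l_init}
Under the assumptions of Theorem~\ref{main}, \eqref{init} holds on $\mathcal E$.
\end{lemma}

\begin{proof}
Write $\hat F^{(0)}=[F+H]_{d_1}$, where $H=\bar G+\bar E$ and $\bar G=m^{-1}\sum_kG_k$, and let $P=\bar V\bar V^\tp$. Since $G_k=P_kG_kP_k$, for unit vectors $x$ and $y$,
\begin{equation*}
|x^\tp\bar Gy|\le\frac{B_1n^\tau}m\sum_k\norm{P_kx}_2\norm{P_ky}_2.
\end{equation*}
By Lemma~\ref{l_proj} this is at most $B_1n^\tau\omega^2$. If $y\in\col(F)$, then $\norm{P_ky}_2\le\theta$, and it is at most $B_1n^\tau\omega\theta$. So by \eqref{theta}, \eqref{limits} and $d_1/m\to0$,
\begin{align*}
\norm H_2&\le B_1n^\tau\omega^2+s_G/\sqrt m=o(\mu),\\
\norm{HP}_F&\le\sqrt{d_1}\,\big(B_1n^\tau\omega\theta+s_G/\sqrt m\big)=o(n^{1/2}).
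\end{align*}

Take $n$ large enough that $\norm H_2\le\mu/8$, and let $\Delta=\hat F^{(0)}-F$. By the Eckart--Young--Mirsky theorem, $\hat F^{(0)}$ is a closest matrix of rank at most $d_1$ to $F+H$, in both operator and Frobenius norm. Comparing it with $F$ gives $\norm{H-\Delta}\le\norm H$ in both norms. The operator norm inequality gives $\norm\Delta_2\le\mu/4$, so Lemma~\ref{l_key} applies with $X=F$. Squaring the Frobenius norm inequality and substituting \eqref{split} gives
\begin{equation*}
\norm\Delta_F^2\le2\iprod H\Delta\le4\norm{HP}_F\norm\Delta_F+\frac{4\norm H_2}\mu\norm\Delta_F^2,
\end{equation*}
where the last term uses $\norm{Q\Delta\hat X^\dagger\Delta Q}_*\le\norm{\hat X^\dagger}_2\norm\Delta_F^2$. That term is at most $\norm\Delta_F^2/2$, and therefore $\norm\Delta_F\le8\norm{HP}_F=o(n^{1/2})$.
\end{proof}

The second application controls a full update.

\begin{lemma}\label{l_step}
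Suppose $\mathcal E$ and \eqref{limits} hold, and the nonzero eigenvalues of each $G_k$ are at least $\mu$ in absolute value. For $n$ sufficiently large and every $Y\in\mathcal B$, we have $\norm{T(Y)-F}_2<s_G/6$ and
\begin{equation*}
\norm{T(Y)-F}_F\le2s_F\sqrt{2d_1},\qquad\norm{T_k(Y)-G_k}_F\le2s_G\sqrt{2d_2}\quad(k=1,\ldots,m).
\end{equation*}
Moreover, $T(Y)$ is positive semi-definite if $F$ is, and $T_k(Y)$ is positive semi-definite if $G_k$ is.
\end{lemma}

\begin{proof}
We have $A_k-Y=G_k+(E_k+F-Y)$ with $\norm{E_k+F-Y}_2\le s_G$. Lemma~\ref{l_soft} gives the claims about $T_k(Y)$. It also shows that $\rank T_k(Y)\le d_2$, and that $\Delta_k=T_k(Y)-G_k$ satisfies $\norm{\Delta_k}_2\le2s_G$, which is at most $\mu/2$ for large $n$. By Lemma~\ref{l_key} with $X=G_k$, every unit vector $x$ satisfies
\begin{equation*}
|x^\tp\Delta_kx|\le2\norm{\Delta_k}_2\norm{P_kx}_2+\frac2\mu\norm{\Delta_k}_2^2\le4s_G\norm{P_kx}_2+\frac{8s_G^2}\mu.
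\end{equation*}
Average over $k$ and use Lemma~\ref{l_proj}. Since $\bar\Delta=m^{-1}\sum_k\Delta_k$ is symmetric, this gives
\begin{equation}\label{average}
\norm{\bar\Delta}_2\le4s_G\omega+8s_G^2/\mu.
\end{equation}
Now $T(Y)=S_{s_F}(F+\bar E-\bar\Delta)$, and for large $n$,
\begin{equation*}
\norm{\bar E-\bar\Delta}_2\le\frac{s_G}{\sqrt m}\Big(\frac56+4\sqrt m\,\omega+\frac{8\sqrt m\,s_G}\mu\Big)\le s_F,
\end{equation*}
because by \eqref{limits} the factor in parentheses tends to $29/6<5\le c_\lambda$. A second use of Lemma~\ref{l_soft} gives the claims about $T(Y)$, since $2s_F<s_G/6$ for large $n$.
\end{proof}

\subsection{Proof of Proposition~\ref{anystart}}\label{app_prop}

\begin{proof}[Proof of Proposition~\ref{anystart}]
The hypotheses imply \eqref{limits}, so Lemma~\ref{l_step} applies on $\mathcal E$ for large $n$. Thus $T$ maps $\mathcal B$ into its interior, and no fixed point of $T$ lies on the boundary of $\mathcal B$. Iterating $T$ from $F$ produces a fixed point inside $\mathcal B$. The set of fixed points is convex by Appendix~\ref{app_pgd}, so all of it lies inside $\mathcal B$. From any starting value the limit $\hat F$ is a fixed point, and Lemma~\ref{l_step} with $Y=\hat F$ completes the proof.
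\end{proof}

\end{document}
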